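\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Space--Time Tradeoffs for Shortest Paths\\ to a Fixed Target in Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bidirectional breadth first search finds a shortest $s$-$t$ path in a random regular graph of constant degree with about $\sqrt n$ queries, and this is known to be optimal. We determine what is gained if the graph and the target $t$ may first be preprocessed into an arbitrary index of $S\le n$ bits. Storing a ball around $t$ brings the number of queries down to about $n/S$. We prove that no index does better: up to factors $n^{o(1)}$, the query complexity is $\min\{\sqrt n,n/S\}$. We also determine the tradeoff for approximating the distance to $t$ within any constant factor. In contrast, if a path of any length is acceptable, then about $\sqrt{n/S}$ queries are necessary, and with shared randomness they suffice in every expander. The standard presampling method gives only this weaker bound for shortest paths. We get past it by planting a path one segment at a time, using a separate direct sum argument at each distance from the source.
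\end{abstract}

\section{Introduction}
A shortest path between two nodes $s$ and $t$ of a large graph can often be found while looking at very little of the graph. Bidirectional breadth first search (BFS) grows a ball around each of the two nodes until the balls meet, and in a random $d$-regular graph on $n$ nodes they meet at size about $\sqrt n$. Alon, Gr{\o}nlund, J{\o}rgensen and Larsen~\cite{AGJL} showed that the same holds for most pairs of nodes in every Ramanujan graph. They also proved that in a random regular graph, $\Omega(\sqrt n)$ queries are needed to find any $s$-$t$ path at all.

That lower bound concerns an algorithm which knows nothing about the graph in advance. When many queries are expected, one instead preprocesses the graph and keeps an index, preferably much smaller than the graph itself (see e.g.~\cite{wormhole}). The most basic case is a fixed target $t$ and many sources $s$. The obvious index is then a ball around $t$, which does one half of the bidirectional search ahead of time. But an index can do much more than list edges. Hellman's tables~\cite{hellman} let $S$ stored words stand in for about $ST$ explored points at the price of $T$ queries, and we will see that this does speed up path finding. We ask whether any such idea speeds up the search for a \emph{shortest} path.

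Throughout, $d\ge3$ is a constant, $b=d-1$, the nodes are $[n]$ with $dn$ even, and $t$ is a fixed node. As in~\cite{AGJL}, a \emph{node-incidence query} names any node and returns its neighbors. An \emph{$(S,T)$-algorithm}, where $S,T\ge1$, first computes an index $\sigma$ of $S$ bits from the whole graph. Given a source $s$, it then reads $\sigma$ for free and makes at most $T$ queries. Computation is unrestricted in both phases, and the phases may share random bits, which do not count towards $S$. The notation $\tO$ hides powers of $\lg n$.

\paragraph{Shortest $s$-$t$ Path.}
Storing a ball gives the following baseline. An \emph{$\alpha$-approximation} of the distance is a number between $\dist(s,t)$ and $\alpha\dist(s,t)$.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge1$ be fixed and let $S\le n^{1/\alpha}$. There is an $(S,T)$-algorithm with
$T=\tO(\min\{n^{1/(2\alpha)},n^{1/\alpha}/S\})$
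that, with probability $1-o(1)$ over a random $d$-regular graph, outputs an $\alpha$-approximation of $\dist(s,t)$ for every $s$. For $\alpha=1$ it also outputs a shortest path.
\end{theorem}

Our main result is that this is optimal, even for a random source and even if the path may be slightly longer than the distance.

\begin{theorem}\label{thm:main}
For every $d\ge 3$ and $\eps>0$ there is an $\eta>0$ such that the following holds. If $(S+T)T\le n^{1-\eps}$, then for a random $d$-regular graph and a uniform random source $s$, any $(S,T)$-algorithm outputs an $s$-$t$ path of length at most $(1+\eta)\lg_b n$ with probability $O(n^{-\eta})$. In particular, it outputs a shortest path with probability $o(1)$.
\end{theorem}

Thus an index of $\sqrt n$ bits gives no polynomial improvement over bidirectional BFS, and a larger index is best spent on a ball around the target.

\paragraph{Approximate Distance.}
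The difficulty does not come from having to report the path. Theorem~\ref{thm:upper} is optimal for every approximation factor.

\begin{theorem}\label{thm:dist}
Fix $\alpha\ge1$ and $\eps>0$, and consider an $(S,T)$-algorithm with $(S+T)T\le n^{1/\alpha-\eps}$. With probability $1-o(1)$, a random $d$-regular graph has a source $s$ for which the algorithm outputs an $\alpha$-approximation of $\dist(s,t)$ with probability less than $2/3$.
\end{theorem}

\paragraph{Connecting $s$-$t$ Path.}
The answer changes when the path may be long. Recall that an $(n,d,\lambda)$-graph is a $d$-regular graph on $n$ nodes in which all adjacency eigenvalues but the largest have absolute value at most $\lambda$.

\begin{theorem}\label{thm:any}
For every integer $1\le\tau\le\sqrt n/4$ there is an $(\tO(n/\tau^2),\tO(\tau))$-algorithm that, in every $(n,d,\lambda)$-graph with $\lambda\le(1-\Omega(1))d$ and with probability $1-o(1)$, finds an $s$-$t$ path for every $s$. Conversely, if $ST^2=o(n)$, then for a random $d$-regular graph and a uniform random source, any $(S,T)$-algorithm finds an $s$-$t$ path with probability $o(1)$.
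\end{theorem}

Random regular graphs are such expanders~\cite{friedman}. So with an index of $n^{1/3}$ bits, a path costs about $n^{1/3}$ queries while a shortest path still costs about $n^{1/2}$. Theorem~\ref{thm:any} uses known techniques, and parallels the tradeoff for generic discrete logarithms~\cite{BL,CK}. We include it to show what the proof of Theorem~\ref{thm:main} has to rule out.

\paragraph{Earlier Lower Bounds.}
Our model is that of systematic data structures~\cite{GM}, known in cryptography as the auxiliary-input model. Its standard tool is presampling~\cite{unruh,CDGS}, which replaces the index by about $ST$ edges that the algorithm gets for free. These edges might form a ball around $t$, and then $n/(ST)$ queries find a shortest path. Presampling by itself therefore cannot prove more than $ST^2=\Omega(n)$.

A similar gap between long and short solutions is well known for collisions in iterated hash functions, where it is the subject of the STB conjecture~\cite{ACDW,GK,AGL}. Our results do not settle that conjecture. Cell probe lower bounds for distance oracles~\cite{SVY} allow the graph to be re-encoded, but give at most logarithmic query time. To our knowledge, nothing beyond the presampling bound was known for our problem.

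Two questions remain open. We do not determine the tradeoff for paths of length $C\lg n$ with $C$ large. Also, our lower bounds hold a fortiori when $t$ is part of the query, but for $S>\sqrt n$ we do not claim that they are then tight.

\paragraph{Overview.}
Section~\ref{sec:upper} gives the two algorithms. Section~\ref{sec:lower} proves the lower bounds, and most of it is devoted to one statement that implies both Theorem~\ref{thm:main} and Theorem~\ref{thm:dist}. Besides presampling, the proof borrows three standard devices: the direct sum argument of information complexity~\cite{BJKS}, Marton's sequential coupling~\cite{marton}, and decorrelation by conditioning on a few variables~\cite{montanari,RT}.

\section{Upper Bounds}\label{sec:upper}

\subsection{Shortest Path}
With probability $1-o(1)$, a random $d$-regular graph has diameter at most $L=\lg_bn+\lg_b\ln n+O(1)$~\cite{BF}. Let $\ell=\lfloor L/\alpha\rfloor$, so that $b^\ell=\tO(n^{1/\alpha})$. If $\dist(s,t)\le\ell$, then for any $r\le\ell$ the BFS trees of depth $r$ at $t$ and of depth $\ell-r$ at $s$ meet, and they give a shortest path. If they do not meet, then $L$ is an $\alpha$-approximation.

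We may compute both trees at query time, with $r=\lfloor\ell/2\rfloor$. Or we may store the tree at $t$ for the largest $r\le\ell$ for which it fits in $S$ bits, and make $\tO(n^{1/\alpha}/S)$ queries from $s$. This proves Theorem~\ref{thm:upper}.

\subsection{Connecting Path}
Use the shared random bits to choose an independent random walk of length $O(\lg n)$ from every node $v$, and let $g(v)$ be its endpoint. In an expander, each endpoint is within statistical distance $n^{-3}$ of uniform. We may therefore analyse $g$ as a uniform random function.

Let $p=\lfloor n/(16\tau^2)\rfloor$. Take $p$ further walks from $t$, and apply $g$ to the endpoint of each of them $\tau$ times. The index holds the last node of each of these $p$ chains. On a query, apply $g$ up to $2\tau$ times starting from $s$. If a stored node appears, recompute its chain to obtain a path to $t$.

Each chain consists of $\tau+1$ new nodes with probability at least $1-4p\tau^2/n\ge3/4$. So with probability at least $1/2$, the chains cover $p\tau/2$ nodes. In that case, each step from $s$ lands on a chain with probability $\Omega(1/\tau)$ as long as no node has been repeated. The probability that a repetition comes first, within $\tau$ steps, is at most $1/16$. Hence a chain is hit within $\tau$ steps with constant probability, and its last node is reached within $\tau$ more. Taking $O(\lg n)$ independent copies proves the first half of Theorem~\ref{thm:any}.

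\section{Lower Bounds}\label{sec:lower}
We work in the configuration model. Every node has $d$ half-edges, $G$ is a uniform perfect matching of the half-edges, and $G(x)$ is the partner of $x$. The resulting multigraph is simple with probability $\Omega(1)$, and it is then a uniform $d$-regular graph~\cite{bollobas}.

From now on a query names a half-edge $x$ and returns $G(x)$, which changes $T$ by a factor $d$. An edge is queried if one of its halves is. The \emph{trace} of a run consists of the source, the queries and the answers. We fix the random bits, so that algorithms are deterministic.

\subsection{Presampling and Connecting Paths}
We use the following form of presampling~\cite{unruh,CDGS}.

\begin{lemma}\label{lem:pre}
Let $H_0$ be the set of edges revealed by a fixed deterministic query procedure, let $\cB$ be a randomized query procedure that may read $\sigma$, and let $a\ge1$ be an integer. There are fewer than $a$ runs of $\cB$, with fixed coins, for which the following holds. Let $H$ consist of $H_0$ and the edges queried in these runs, and let $G'$ be a uniform matching containing $H$. Then the joint law of $\sigma$ and a fresh run of $\cB$ changes by at most $\sqrt{S/a}$ in statistical distance when $G$ is replaced by $G'$. Moreover, $H$ is determined by $(\sigma,G')$, and the law of $G'$ is at most $2^S$ times the uniform law.
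\end{lemma}

\begin{proof}
Let $H_i$ consist of $H_0$ and the edges queried in $i$ independent runs. Consider the law of $G$ given $\sigma$, $H_i$ and the coins of these runs. Let $\Phi_i$ be its expected Kullback--Leibler divergence from the uniform law on matchings containing $H_i$. Then $\Phi_0=I(G;\sigma\mid H_0)\le S$ and $\Phi_a\ge0$.

By the chain rule, $\Phi_i-\Phi_{i+1}$ is the expected divergence between the distributions of the next run under these two laws. It is at most $S/a$ for some $i<a$. Fix the coins by averaging and apply Pinsker's inequality.

Repeating the runs on $G'$ recovers $H$. Finally, each value of $(\sigma,H)$ has probability at most that of a uniform matching containing $H$. Summing over $\sigma$ gives the last claim.
\end{proof}

To finish the proof of Theorem~\ref{thm:any}, take $H_0=\emptyset$. Let $\cB$ run the algorithm on a random source, and then query the first node of the reported path that the algorithm did not query. We may assume that this path is simple. It passes the check only if $s$ equals $t$, or $s$ is touched by $H$, or some edge revealed outside $H$ lands on one of the following: a node seen before, a node touched by $H$, the node $t$, or the node claimed by the path. In $G'$ this has probability $O(aT^2/n)$. So the success probability is $O(\sqrt{S/a}+aT^2/n)$, which is $o(1)$ for a suitable $a$ when $ST^2=o(n)$.

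\subsection{Reduction to a Planted Walk}
Call a quantity \emph{negligible} if it is $O(n^{-c})$, where $c>0$ and the implied constant depend only on $d$ and $\eps$. We write \emph{w.h.p.}\ for ``except with negligible probability'', and $\approx$ for negligible statistical distance. All walks below are non-backtracking.

\begin{theorem}\label{thm:plant}
Let $0<\eps<1$, $\delta=\eps/20$ and $\nu=b^\ell$. Assume that $\nu\le n^{1+\delta}$ and $(S+T)T\le n^{-\eps}\min\{n,\nu\}$. Let $s$ be a uniform node, and let $s'$ be the endpoint of a uniform walk of length $\ell$ from $t$. Then every $(S,T)$-algorithm satisfies
\[
(\sigma,\text{trace on }s)\approx(\sigma,\text{trace on }s'),
\]
and w.h.p.\ its run on $s'$ leaves some edge of the walk unqueried.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $O(\lg n)$ more queries, the algorithm queries every edge of the path it reports. Only $O(n^{1-\eps/2})$ sources have a path to $t$ of length at most $(1-\eps/2)\lg_bn$. For each larger length $\ell\le(1+\eps/80)\lg_bn$, apply Theorem~\ref{thm:plant} with $\eps/4$.

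There are $db^{\ell-1}$ walks of length $\ell$ from $t$. Every source on which the algorithm reports a path of that length accounts for one fully queried walk. So this happens with probability $O(n^{-c}b^\ell/n)$, for some $c>0$ independent of $\ell$. Sum over $\ell\le(1+\eta)\lg_bn$ with $\eta=\min\{c/2,\eps/80\}$. The last claim follows from the diameter bound~\cite{BF}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Call $G$ good if it is simple and the algorithm is correct with probability at least $2/3$ on every source. Let $\beta$ be the probability that $G$ is good, and add one bit to $\sigma$ that says whether it is. Put $\ell=\lfloor(1/\alpha-\eps/2)\lg_bn\rfloor$.

Consider the event that $G$ is good and the output is at most $(1-\eps/2)\lg_bn$. It has probability at least $2\beta/3$ on $s'$, and at most $\beta/3+O(n^{-\eps/2})$ on $s$. Fix the random bits so as to preserve the difference. Theorem~\ref{thm:plant}, with $\eps/4$, shows that $\beta$ is negligible.
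\end{proof}

We outline the proof of Theorem~\ref{thm:plant}. Far from $s$ there are many more than $T$ edges, so one of them can be redirected towards $t$ without the algorithm noticing. The modified graph no longer fits the index. We repair this by moving the false edge towards $s$ in a constant number of stages, until it is among edges that the index says nothing about.

A stage rewires somewhat more than $S$ edges while keeping both the index and the trace. The number of these edges that the algorithm reads is much smaller than the number of subtrees at the current distance from $s$. So these reads say little about a typical subtree, and a typical subtree can be rewired.

The difficulty is that the subtree containing the planted walk need not be typical. We therefore run auxiliary experiments in which many subtrees contain a planted walk. There the averaging argument does apply, and we show that a single planted walk behaves like one among many.

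\subsection{Setup}
\paragraph{Parameters.}
Replacing $S$ by $S+T$, assume that $S\ge T$ and $ST\le n^{-20\delta}\min\{n,\nu\}$. Put
\[
\Delta=\lceil\delta\lg_bn\rceil,\quad B=b^\Delta,\quad \ell_j=(j+3)\Delta,\quad D_j=db^{\ell_j-1},\quad N=\lceil Sn^{5\delta}\rceil,\quad N'=\lceil Sn^{6\delta}\rceil.
\]
Let $k$ be the least positive integer with $B^k\ge T$. Then $k\le1/\delta$, $D_j=\Theta(n^{(j+3)\delta})$, and
\begin{equation}\label{eq:par}
Tn^{3\delta}\le D_k=O(Tn^{4\delta}),\qquad S+D_k=O(Nn^{-\delta}),\qquad N'D_k=O(n^{-10\delta}\min\{n,\nu\}).
\end{equation}
In particular $\ell_k<\ell$. Let $R=\ell-\ell_0$, so that $b^R=O(n^{1-2\delta})$. Let $H_0$ be the set of edges with an endpoint at distance less than $R$ from $t$.

\begin{lemma}\label{lem:walks}
W.h.p.\ there are $\tO(1)$ walks of length $r$ from $t$ to $v$, for all nodes $v$ and all $r\le R$. W.h.p.\ a uniform walk of length $\ell$ from $t$ has distinct edges, and its $(R+1)$'st edge is not in $H_0$.
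\end{lemma}

\begin{proof}
The union of the walks of length $r$ from $t$ to $v$ can be built from one $t$-$v$ path by adding ears. An ear starts at an old node, has at most $r$ new edges, and ends at the first node that has appeared before. Given $O(\lg n)$ edges, the expected number of ears is $\tO(b^R/n)=\tO(n^{-2\delta})$. By a union bound, w.h.p.\ no such union has $\lceil1/\delta\rceil$ ears, so each has $O(\lg n)$ nodes.

Also, the probability that some ball of radius $\frac15\lg_bn$ contains two cycles is $O(n(n^{2/5}/n)^2)$. In a graph with at most one cycle, $O(1)$ walks of a given length join two given nodes. Cutting a walk into $O(1)$ pieces of length at most $\frac15\lg_bn$ proves the first claim.

For the second, expose the walk and then run BFS from $t$ to depth $R$. With probability $1-\tO(b^R/n)$, the walk repeats no node and no newly exposed edge lands on it.
\end{proof}

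\paragraph{Positions, Routes and Decoys.}
A walk crosses each of its edges from a half-edge $x$, the \emph{exit}, to $G(x)$, the \emph{head}. We describe each step by a nonzero cyclic shift among the $d$ half-edges of a node. For fixed shifts, the map from the first exit to a later exit is a bijection. So if the first exit is uniform, then so is every later one. To \emph{exchange the heads} of two edges $(x,y)$ and $(x',y')$ is to replace them by $(x,y')$ and $(x',y)$.

The \emph{level-$j$ edge} of a walk from the source is its $\ell_j$'th edge. A \emph{level-$j$ position} is one of the $D_j$ descriptions of a walk of length $\ell_j$ from the source, and its exit is that of the last edge. A level-$(j+1)$ position is a level-$j$ position followed by a \emph{digit} in $[B]$.

A \emph{route} is the reverse of a uniform walk of length $R+1$ from $t$. We view it as the final part of a walk of length $\ell$, so it starts with its level-$0$ edge and has a level-$j$ edge for each $j\le k$. By Lemma~\ref{lem:walks}, w.h.p.\ the graph is such that every half-edge $y$ satisfies
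\begin{equation}\label{eq:spread}
\Pr[\text{the level-$j$ head of a route is }y]=\tO(D_j/\nu).
\end{equation}
A \emph{decoy of type $j$} is a uniform walk of $(j+1)\Delta+1$ edges with a uniform first exit. We view it as running from a level-$0$ edge to a level-$(j+1)$ edge.

\paragraph{Pools and Twins.}
For $j<k$, a \emph{level-$j$ pair} at a half-edge $x$ is an ordered pair of \emph{candidates}. The first candidate has head $G(x)$, and the second has a uniform random head. A candidate consists of the edge at its head and the $B$ walks of $\Delta$ edges that continue from there. The last exits of these walks are indexed by digits. If $j<k-1$, the candidate also has an independent level-$(j+1)$ pair at each of these $B$ exits.

The \emph{level-$j$ pool} consists of the walks from $s$ to all level-$j$ positions and, if $j<k$, a level-$j$ pair at the exit of each. It has $O(D_k)$ edges. Following first candidates gives the actual walks from $s$ in $G$.

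A \emph{twin of type $j$} consists of a walk drawn like a decoy of type $j$, a level-$j$ pair at the level-$j$ exit $x'$ of this walk, and a uniform \emph{route number} in $[N]$. The last $\Delta$ steps of the walk lie in the first candidate, and they are the twin's digit. We identify a twin with the random choices that define it, and call it \emph{fresh} if these are uniform and independent of the other variables under discussion.

\paragraph{Heavy and Light Edges.}
Let $\cB$ perform both runs of Theorem~\ref{thm:plant} and then, for every $j<k$, build a level-$j$ pool and $D_j$ twins of type $j$. It makes $O(D_k)$ queries. Apply Lemma~\ref{lem:pre} with $a=\lceil Sn^\delta\rceil$. It now suffices to prove Theorem~\ref{thm:plant} for $(\sigma,G')$, and \emph{from here on we write $G$ for $G'$}.

Edges in $H$ are \emph{heavy}, and the others are \emph{light}. Exchanging the heads of two light edges changes neither $H$ nor the probability of $(\sigma,G)$. We have
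\begin{equation}\label{eq:heavy}
|H|=O(n^{1-2\delta}),\qquad |H\setminus H_0|=O(n^{-15\delta}\nu).
\end{equation}
Lemma~\ref{lem:walks} remains true, as each of its events is determined by $H_0$ and the walk, or by a run of $\cB$.

\paragraph{Configurations.}
A \emph{generic configuration} for stage $j$ consists of $(\sigma,G)$, a uniform source $s$, a list of $N$ routes, a list of $N'$ decoys of each type $0,\dots,j$, and a pool of level $j+1$ or $j$. All random choices are independent given $G$.

Pools and twins are built by exploring trees of edges. A configuration, together with at most $D_j$ twins of type $j$, is \emph{proper} if no edge is explored twice and no explored edge lies on a route or a decoy. A generic configuration with fresh twins is w.h.p.\ proper. Indeed, the first condition fails with probability $O(D_k^2/n)$ in a uniform matching, and $\cB$ observes it. The second fails with probability $\tO(D_kN'/n)$. All configurations and twins below will be $\approx$ generic and fresh. We stop an experiment if it meets an improper one, and we suppress this negligible event.

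A pair is \emph{free} if the edges at its two heads are light. To \emph{cross} a free pair, exchange the heads of these two edges and reverse the order of the candidates. This preserves the generic law. We let $X$ denote a configuration \emph{up to crossings}. The remaining information is the \emph{orientation} of each free pair, that is, which head comes first. In the generic law, the orientations are independent uniform bits given $X$.

\paragraph{Links and Transcripts.}
A \emph{link} is a pair of half-edges that overrides $G$. In a run with a list of links, a query to a half-edge in some link is answered from the first such link. Any other query is a \emph{lookup} and is answered from $G$. The run is always stopped after $T$ queries.

In stage $j$, the edges of levels $1,\dots,j+1$ on routes and decoys are \emph{marked}. The \emph{transcript} $\pi$ of a run is the set of marked edges that it looks up. The generic law of $(X,\pi)$ is the one obtained from the run on $s$ without links. This run is independent of the routes and decoys given $(\sigma,G)$. So by~\eqref{eq:par} and~\eqref{eq:spread}, the expected size of $\pi$ is $\tO(TND_{j+1}/\nu+TN'/n)=\tO(D_jn^{-14\delta})$. Hence w.h.p.
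\begin{equation}\label{eq:short}
|\pi|\le D_jn^{-13\delta}.
\end{equation}

The remaining subsections prove the following lemma.

\begin{lemma}\label{lem:link}
Draw a uniform source $s$, a uniform level-$0$ position and a route. Run the algorithm on $s$ with one link, which joins the exit of the position to the level-$0$ head of the route. Then $(\sigma,\text{trace})$ is $\approx$ to its value without the link, and w.h.p.\ the level-$k$ edge of the route is not queried.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
Draw the walk from $t$ to $s'$, and also a uniform half-edge $x'$. The reversed walk gives a level-$0$ position and a route. By Lemma~\ref{lem:walks}, \eqref{eq:spread} and~\eqref{eq:heavy}, w.h.p.\ its edges are distinct and its level-$0$ edge is light. W.h.p.\ the edge at $x'$ is light, is not on the walk, and is not queried.

Exchange the heads of these two edges. This gives an outcome of the experiment in Lemma~\ref{lem:link}, with source $s'$ and the same trace. The map is injective. It also preserves probabilities, because $db^{\ell-1}\cdot dn=n\cdot D_0\cdot db^R$. So the two experiments agree up to negligible probability, and Lemma~\ref{lem:link} gives both claims.
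\end{proof}

\subsection{Rewiring the Routes}
Consider a generic $(X,\pi)$ for stage $j$, with a level-$j$ pool and with $N'+D_j$ decoys of type $j$ instead of $N'$. Cut every route and every decoy of type $j$ in the middle of its level-$(j+1)$ edge. The piece ending in the exit is its \emph{outer part}, and the piece starting with the head is its \emph{inner part}. Such a walk is \emph{clean} if its cut edge has no second occurrence on any route or decoy.

The \emph{outline} $V$ is obtained from $(X,\pi)$ by deleting the cut edges of the clean walks from $G$, and forgetting which clean outer part belongs to which clean inner part. It retains $\sigma$, $\pi$, and the knowledge of which pairs are free.

Let $z_1,\dots,z_{D_j}$ be \emph{requests}. Each consists of an independent uniform route number and the outer part of a decoy of type $j$, these decoys being uniform and distinct. A request is \emph{true} in a configuration if its outer part belongs to its route.

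\begin{lemma}\label{lem:rewire}
There is a randomized map, symmetric in the requests, from $(V,z)$ to a configuration $X^*$ and a sequence $z^*$, with the following properties. The pair $(X^*,V)$ has the law of $(X,V)$. Given $(X^*,V)$, the $z^*_a$ are independent uniform true requests of $X^*$. Finally, $\Pr[z_a\ne z_a^*]$ is negligible for each $a$.
\end{lemma}

\begin{proof}
A given walk is w.h.p.\ clean: its edges are w.h.p.\ distinct, and its cut edge lies on another walk with probability $\tO(ND_k/\nu+N'/n)$. So w.h.p.\ all but a negligible fraction of the routes, and of the decoys, are clean.

Let $z^*$ be a sequence of independent uniform true requests of $X$. We claim that given $V$ and $z^*_1,\dots,z^*_{a-1}$, the request $z_a^*$ is on average negligibly far from uniform over all pairs of a route number and an outer part.

Let $\phi$ be the forgotten bijection between the clean parts. Let $V_0$ consist of the rest of $G$, $s$, and all walks apart from $\phi$. If $G$ were uniform, then $\phi$ would be uniform given $V_0$. This is because every bijection gives an equally likely outcome with the same clean parts. By Lemma~\ref{lem:pre}, the entropy of $\phi$ given $V_0$ is thus at most $S$ below its maximum. The outline and the earlier requests are determined by $V_0$ and $O(S+D_k\lg n)$ further bits. Given these bits too, the deficit is $\tO(Nn^{-\delta})$ by~\eqref{eq:par}.

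Suppose that there are $C$ clean walks, of which $C_0\le N$ are routes. The restriction of $\phi$ to these routes has at least $(C-C_0)^{C_0}$ possible values, and its deficit is no larger than that of $\phi$. By subadditivity, the outer part of a random clean route has entropy at least $\lg C-\tO(n^{-\delta})-O(N/N')$. Pinsker's inequality proves the claim.

The same claim holds for $z_a$, even given $X$, since only $N+D_j$ outer parts are excluded. Given $V$, couple $z$ and $z^*$ one term at a time by maximal couplings, and apply a common uniform permutation to both. Then draw $X^*$ from the law of $X$ given $(V,z^*)$.
\end{proof}

\subsection{The Experiments}
\paragraph{Tokens.}
A \emph{token} has a level $h\le k$, a level-$h$ position and a route number. It contributes one link, joining the exit of its position to the level-$h$ head of its route. A token may instead be \emph{broken}, and then it just contributes an explicit list of at most two links. The \emph{status} of a token is its level, or its list if it is broken.

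For $0\le i<k$, experiment $\cE_i$ has \emph{blocks} $0,\dots,i$ of tokens. Block $h$ initially has $\lfloor D_hn^{-\delta}\rfloor$ tokens. Each of them owns a \emph{territory}, a level-$h$ position that its own position extends. The territories are drawn block by block, starting with block $0$. Each is uniform among those that neither equal nor extend an earlier territory, which excludes a fraction $O(n^{-\delta})$.

The experiment we care about is $\cE_{-1}$. It has one \emph{lone} token, whose territory is a uniform level-$0$ position.

Tokens will be \emph{retired} from time to time. They keep their links but no longer belong to their block. We write $M_i$ for the current size of block $i$, and put $M_{-1}=1$.

\paragraph{Ideal Laws.}
A \emph{state} consists of $X$, the orientations and all tokens. A law on states is \emph{ideal} if the following parts are independent: a generic configuration, territories drawn as above, an arbitrary random vector of statuses, and uniform values for the remaining digits and the route numbers.

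We write $P\preceq_MQ$ if, for some negligible $\zeta$, we have $P\le2^{\zeta M}Q$ after removing mass $\zeta$ from $P$. This relation is preserved when the same randomized map is applied to both laws.

Suppose that $Q$ is ideal, that there are $O(M)$ tokens, and that w.h.p.\ at most a negligible fraction of them are now broken in some arbitrary way. Then the relation persists for a new ideal law. To obtain it, break each token independently with probability $1/n$ and give it a uniform list. This loses a factor $n^{O(1)}$ per broken token and $1-1/n$ per other token.

\paragraph{The Start.}
Each experiment draws a state from the ideal law for stage $k-1$ with a level-$k$ pool and all tokens at level $k$. It runs the algorithm on $s$ without links and lets $\pi$ be the transcript. We call this the \emph{original run}, and ``queried'' will always refer to it. A token with exit $x$ is then broken, with an empty list, if $G(x)$ or a half-edge of its link is queried.

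Experiment $\cE_i$ now performs stages $k-1,\dots,i+1$ and, if $i\ge0$, Step~1 of stage $i$.

\paragraph{Records and Swaps.}
At the start of stage $j$, a token is \emph{live} if it has level $j+1$ and is neither broken nor retired. The \emph{record} $u_p$ of a live token $p$ consists of its position, its route number, and the orientations of all pairs in the part of the pool below its territory. Other tokens have a blank record. We write $u_p|_h$ for the record restricted to the orientations at and below the level-$h$ prefix of the position. The records of block $i$ are $U^i$, those other than $u_p$ are $U^i_{-p}$, and those of blocks $0,\dots,i-1$ are $U^{<i}$.

Suppose that the pool has level $j$ and that a live token $p$ has been given a twin of type $j$. Let $x$ be the exit of the level-$j$ prefix of its position, and let $x'$ be the level-$j$ exit of the twin. The token is \emph{swappable} if the edges at $x$ and $x'$ are light.

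The \emph{swap} at $p$ exchanges the heads of these two edges. It also exchanges the pair at $x$, the token's last digit and its route number with the pair, digit and route number of the twin. For all other tokens, the swap does nothing. A swap is an involution on $(X,u_p|_j,\text{twin})$. Different swaps commute, and they preserve ideal laws with fresh twins.

When an experiment carries out a swap, the token starts to \emph{follow its twin}, and we record this in its status. It then contributes two links. The first joins $x$ to the level-$j$ head of the twin's walk. The second joins the level-$(j+1)$ exit of that walk to the level-$(j+1)$ head of the twin's route. Note that the first link was an edge before the swap, and that the second is the token's old link.

\paragraph{Stage $j$.}
A stage has three steps.

\begin{enumerate}
\item Add a second candidate at every level-$j$ position, so that the pool has level $j$.

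\item Process the blocks in decreasing order. For block $i$, let $A$ be its first $\lfloor\theta M_i\rfloor$ tokens, and let $W$ be a set of at most $M_i/2$ others. We choose $\theta$ and $W$ below. Give fresh twins to the tokens of $A$. For $A'\subseteq A$, put
\[
Z(A')=\big(X,\ \pi,\ U^{<i},\ (u_r)_{r\in W},\ (u_p|_j,\text{twin of }p)_{p\in A'}\big),
\]
and let $[Z(A')]$ be its orbit under the swaps at $A'$. To \emph{resample $A'$} is to draw a point from the conditional law of $Z(A')$ given $[Z(A')]$, computed in $\cE_i$, and to carry out the swaps that lead to this point. Resample $A$ and retire the rest of the block.

In $\cE_{-1}$ we instead \emph{toss} the lone token: we give it a fresh twin and carry out its swap with probability $1/2$.

\item Add fresh twins until there are $D_j$ in total. Insert their walks at random places in the list of decoys of type $j$. The route number and the outer part of each twin form a request. Apply the map of Lemma~\ref{lem:rewire}, and replace $X$ by $X^*$ while keeping the orientations.

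Consider a token that follows twin number $a$. If $z_a=z_a^*$, its second link is now an edge, and we drop it. The token \emph{advances} to level $j$ and takes the twin's route number. Its first link is exactly the link of such a token. If $z_a\ne z_a^*$, the token is broken and keeps both links.

Finally, discard the twins and the decoys of type $j$, and restrict $\pi$ to the edges marked in stage $j-1$.
\end{enumerate}

In each stage we take $\theta=n^{-c}$ for a constant $0<c\le\delta/(2k)$. So we always have $M_i\ge D_in^{-2\delta}\ge n^\delta$ for $i\ge0$, and $M_i$ increases with $i$.

Two facts hold by construction. First, the tokens within a block are exchangeable. Second, resampling $A$ preserves the law of $Z(A)$. So processing block $i$ preserves the law of $(X,\pi,U^{<i})$, and leaves its twins fresh with respect to these variables. To the lower blocks, these twins are just like the ones added in Step~3. Hence \emph{the law of $(X,\pi,U^0,\dots,U^i)$ is the same in all running experiments that have a block $i$}.

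\subsection{Analysis of the Experiments}
We treat the end of stage $0$ as the start of stage $-1$.

\begin{lemma}\label{lem:inv}
The following hold at the start of stage $j$, in each $\cE_i$ with $-1\le i\le j$.
\begin{enumerate}
\item[(a)] The pair $(X,\pi)$ is $\approx$ generic.
\item[(b)] W.h.p.\ every link is an edge of the initial graph or has no queried half-edge, and every queried half-edge outside the links has its initial partner. So the run on the state has the original trace. Moreover, w.h.p.\ its transcript is $\pi$, and $G(x)$ is unqueried for the exit $x$ of every live token.
\item[(c)] The law $P$ of the state satisfies $P\preceq_{M_i}Q$ for some ideal $Q$.
\item[(d)] If $0\le i<j$, $p$ is in block $i$ and $q$ is in block $i+1$, then in $\cE_{i+1}$,
\[
(X,\pi,U^{<i},U^i_{-p},u_p|_{i+1})\approx(X,\pi,U^{<i},U^i_{-p},u_q).
\]
If $j\ge0$, then $(X,\pi,u)$ for the lone token is $\approx$ to $(X,\pi,u_q)$ for a token $q$ of $\cE_0$.
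\end{enumerate}
\end{lemma}

We prove this by downward induction on $j$. For $j=k-1$, parts (a) and (b) hold by construction. A token is broken with probability $O(T/D_k)+\tO(TD_k/\nu)$, which is negligible, and Markov's inequality gives (c). In (d), each of the two tokens compared has a uniform route number and an $\approx$ uniform position, given the configuration and the other listed tokens. Its record is the same function of these in both cases.

Now assume the lemma at the start of stage $j\ge0$. Step~1 preserves all four parts: it maps generic laws to generic laws and ideal laws to ideal laws, and it acts in the same way on both sides of (d). The next lemma is the direct sum argument.

\begin{lemma}\label{lem:swap}
After Step~1, let $p$ be a token of block $i<j$ with a fresh twin. The swap at $p$ changes the law of
$(X,\pi,U^{<i},U^i_{-p},u_p|_j,\text{twin})$
negligibly, and w.h.p.\ $p$ is swappable if it is live. The same holds for the lone token, with the $U$'s omitted.
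\end{lemma}

\begin{proof}
Apply (d) to consecutive blocks up to block $j$, dropping variables that are not needed. This lets us replace $u_p|_j$ by the record of a token $q$ of block $j$ in $\cE_j$. So it suffices to prove both claims for $q$ and the tuple $(X,\pi,U^{<j},u_q,\text{twin})$. Let $M=M_j$, and let $Q$ and $\zeta$ be given by (c) for $\cE_j$.

By (a) and~\eqref{eq:heavy}, w.h.p.\ all but a fraction $n^{-\delta}$ of the level-$j$ pairs are free. Under $Q$, the territories are independent of $X$. So for such an $X$ and any $\beta\ge n^{-\delta/2}$, the $Q$-probability that $\beta M$ tokens of block $j$ lie at pairs that are not free is at most $(2en^{-\delta}/\beta)^{\beta M}\le2^{-\beta M}$. Take $\beta=\max\{n^{-\delta/2},2\zeta\}$. By (c) and exchangeability, the pair of $q$ is w.h.p.\ free.

Give every token of block $j$ a uniform spare digit and a uniform spare route number. For a live token $q$ at a free pair, let $\rho_q$ cross this pair and exchange the token's last digit and route number with the spare ones. For other tokens, let $\rho_q$ be the identity. These involutions commute and preserve $Q$. So their orbits are Boolean cubes, on each of which $Q$ is uniform. Both $X$ and $U^{<j}$ are constant on an orbit, because territories are disjoint.

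Remove negligible mass so that (c) and~\eqref{eq:short} hold surely. The expected divergence from uniform of the state given its orbit is then at most $\zeta M+1$. Conditioning on $\pi$ as well adds at most the entropy of $\pi$, which is $\tO(D_jn^{-13\delta})=\tO(Mn^{-11\delta})$. The divergences of the single coordinates sum to at most this total. By exchangeability and Pinsker's inequality, the coordinate of $q$ is on average negligibly far from uniform, given the orbit and $\pi$. Hence $\rho_q$ changes the law of $(X,\pi,U^{<j},u_q,\text{spares of }q)$ negligibly.

We now build a twin from this tuple. Take the second candidate of $q$'s pair as the twin's first candidate, and let $x'$ be the partner of its head. Use the spares as the twin's digit and route number, and choose a uniform walk leading to $x'$. Give new second candidates to both the twin and $q$. The candidate we took was drawn independently in Step~1, so the result is the desired tuple with a fresh twin. The token is swappable exactly if it is live and its pair was free, and the construction turns $\rho_q$ into the swap.
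\end{proof}

We next fix the choices in Step~2. Take the exponent in $\theta=n^{-c}$ so small that $\zeta/\theta$ is negligible for each $\zeta$ in (c). Then (c) also holds with the reduced block sizes. The next lemma chooses $W$ so that a single token can be separated from the rest of its block.

\begin{lemma}\label{lem:pin}
For each block $i<j$ there is a choice of $W$ such that the following hold for every $p\in A$.
\begin{enumerate}
\item[(i)] Resampling $A\setminus\{p\}$ changes the law of $(Z(A\setminus\{p\}),u_p)$ negligibly.
\item[(ii)] Up to negligible statistical distance, resampling $A$ is the same as tossing $p$ and resampling $A\setminus\{p\}$, in either order.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_0$ be $Z(A\setminus\{p\})$ with $W=\emptyset$, and let $r_1,r_2,\dots$ be the tokens of the block outside $A$. An orbit has at most $2^{|A|}$ points, so the chain rule gives
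\[
\sum_{0\le a<M_i/2}I\big(Z_0;u_{r_{a+1}}\mid[Z_0],u_{r_1},\dots,u_{r_a}\big)\le\theta M_i.
\]
Some term is at most $2\theta$. Let $W=\{r_1,\dots,r_a\}$ for this term. By exchangeability, for every $p\in A$,
\begin{equation}\label{eq:pin}
I\big(Z(A\setminus\{p\});u_p\mid[Z(A\setminus\{p\})]\big)\le2\theta.
\end{equation}
Part (i) follows by Pinsker's inequality.

For (ii), let $\mu$ be the conditional law of $Z(A)$ on its orbit. The orbit is a cube with one coordinate for each swappable token. By Lemma~\ref{lem:swap}, on average $\mu$ changes negligibly when the coordinate of $p$ is flipped. So for either value of this coordinate, $\mu$ is close to the product of a uniform bit and the law of the other coordinates given that value.

The latter is the law of $Z(A\setminus\{p\})$ given its orbit, $u_p|_j$ and the fresh twin of $p$. By~\eqref{eq:pin}, it is on average close to the law given the orbit alone, which is the law used to resample $A\setminus\{p\}$. If $p$ is not swappable, only this last observation is needed.
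\end{proof}

We can now verify the four parts of Lemma~\ref{lem:inv} at the end of stage $j$.

\paragraph{Part (a).}
After Step~2, the pair $(X,\pi)$ and the twins are $\approx$ generic and fresh. For the blocks this holds by construction, and for the lone token it follows from Lemma~\ref{lem:swap}. In the generic experiment, $D_j$ additional decoys change the transcript with probability $O(D_jT/n)$. So the input of Step~3 is $\approx$ to that of Lemma~\ref{lem:rewire}, and its output is $\approx$ generic. It also follows that w.h.p.\ $z_a=z_a^*$ for each fixed $a$.

\paragraph{Part (b).}
A swap changes the partners of four half-edges. Two of them form the new link, which is an unmarked edge of the initial graph. The other two belong to a freshly drawn twin. W.h.p.\ no edge on the walks of the freshly drawn twins is queried, as there are $\tO(D_j)$ such edges and each is uniform. So Step~2 preserves the trace and the transcript.

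The new decoys of Step~3 add nothing to the transcript. This is clear for twins that were not swapped. A swapped twin has its freshly drawn walk up to $x'$. Its level-$j$ head and its level-$(j+1)$ exit lie in links. Its level-$(j+1)$ head is unqueried, by the last assertion of (b).

Passing to $X^*$ changes only cut edges. These are marked, and those that were looked up are in $\pi$ and hence are kept. A dropped link is now an edge. It is a clean cut edge, so it is not marked in stage $j-1$. Every edge that is marked in stage $j-1$ was also marked before the rewiring. Thus the trace is unchanged, and the transcript is the restricted $\pi$. Finally, the exit $x$ of an advancing token is matched to the freshly drawn head that it received in the swap, which is unqueried.

\paragraph{Part (c).}
Consider Step~2 for one block, with $\mu$ as in the proof of Lemma~\ref{lem:pin}. By Lemma~\ref{lem:swap}, each coordinate is nearly uniform even given all the others. So the expected divergence of $\mu$ from uniform is a negligible multiple of $|A|$. The same is true of the expected number of live tokens in $A$ that are not swappable.

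Let $L$ be the number of live tokens in $A$. By Markov's inequality, w.h.p.\ the chosen set of swaps had conditional probability at most $2^{\zeta'|A|}2^{-L}$, for a negligible $\zeta'$. Since swaps preserve $Q$, part (c) holds after Step~2 for the ideal law with fresh twins in which every live token follows its twin with probability $1/2$. For the lone token this is immediate, as it is w.h.p.\ swappable when live. We again call this ideal law $Q$.

By (b), w.h.p.\ $\pi$ is the transcript of the run on the state. So Step~3 is a randomized map of the state, and it suffices to bound the image of $Q$ under this map. Let $Y$ consist of the orientations and the tokens, and let $J$ be the set of twins that are followed. Under $Q$, the variable $Y$ is independent of $(X,z)$ apart from the set of free pairs, which the outline shows. We write $Q(Y)$ for its probability.

Fix an outline $V$, including its transcript $\pi$. Say that $X$ \emph{agrees} with $V$ if it gives the same outline apart from $\pi$, and contains the edges of $\pi$. Let $w(V)$ be the total generic probability of these $X$. All links are determined by $(V,Y,z_J)$, since the route heads they use lie in inner parts. The marked half-edges, and the answers to all lookups that are unmarked or in $\pi$, are determined too. So for every $X$ that agrees with $V$, the run has transcript $\pi$ if and only if $\chi(V,Y,z_J)=1$, for an indicator $\chi$ that does not depend on $X$.

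Applied to the run without links, this shows that in the setting of Lemma~\ref{lem:rewire} we have $\Pr[X\mid V]=Q(X)/w(V)$ for every $X$ that agrees with $V$. Writing $\Pr$ for probabilities in that setting, we get
\[
Q(V,Y,z)=w(V)\Pr[z\mid V]\,Q(Y)\,\chi(V,Y,z_J).
\]
Let $F=\{a\in J:z_a\ne z^*_a\}$. After the map is applied to $Q$, the probability of $(V,Y,z_J,X^*,F)$ is therefore
\[
w(V)\,Q(Y)\,\chi(V,Y,z_J)\Pr[z_J,X^*,F\mid V]\ \le\ Q(X^*)\,Q(Y)\,\chi(V,Y,z_J)\,N^{-|J\setminus F|}.
\]
Here we used that the $z^*_a$ are independent uniform true requests of $X^*$.

Given $(X^*,Y,z_J)$, the run has only one transcript, so only one $V$ contributes. A request outside $F$ is determined by $X^*$ and its route number. The factor $1/N$ for it is exactly the ideal probability of the route number of an advancing token. Summing over the requests in $F$ and breaking their tokens costs a factor $n^{O(|F|)}$. In the actual experiment, w.h.p.\ $|F|$ is a negligible multiple of $M_i$, by the proof of (a). This proves (c).

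\paragraph{Part (d).}
Let $0\le i<j-1$. Let $A$ and $W$ be the sets chosen for block $i$, let $p\in A$, and let $q$ be a token that remains in block $i+1$. Put
\[
\Gamma=\big(X,\pi,U^{<i},(u_r)_{r\in W\cup A\setminus\{p\}}\big),
\]
taken after Step~1.

Define a randomized map $\Psi$ of $\Gamma$ and one further record $u$. It tosses the token with record $u$, resamples $A\setminus\{p\}$, processes the blocks below $i$, and performs Step~3 with all other twins fresh. It outputs the new values of $(X,\pi,U^{<i},U^i_{-p},u)$. Since Step~3 is symmetric, the numbering of the twins does not matter.

By Lemma~\ref{lem:pin}(ii), the left side of (d) at the end of the stage is $\approx\Psi(\Gamma,u_p|_{i+1})$.

For the right side, apply both parts of Lemma~\ref{lem:pin} to block $i+1$. As far as $X$, $\pi$, blocks $0,\dots,i$ and $q$ are concerned, processing that block amounts to tossing $q$ and producing fresh twins. Processing block $i$ then amounts to tossing $p$ and resampling $A\setminus\{p\}$. The two tosses commute, so we may toss $p$ first.

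We claim that this toss changes the law of $(\Gamma,u_q,\text{twin of }p)$ negligibly. Pick a token $r$ of block $i$ outside $A\cup W$. By the induction hypothesis (d) for $r$, we may replace $u_q$ by $u_r|_{i+1}$, jointly with $\Gamma$ and $u_p$. The claim then follows from Lemma~\ref{lem:swap}. So the toss of $p$ may be omitted, and the right side of (d) is $\approx\Psi(\Gamma,u_q)$.

By the induction hypothesis (d) for $p$, the two inputs of $\Psi$ are $\approx$, and hence so are the outputs. The statement about the lone token is simpler. By Lemma~\ref{lem:pin}, processing block $0$ amounts to tossing $q$ and producing fresh twins, which is what $\cE_{-1}$ does with its token. This completes the proof of Lemma~\ref{lem:inv}. There are at most $1/\delta$ stages, so all errors remain negligible.

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Consider the end of $\cE_{-1}$. W.h.p.\ the token is never broken and is swappable whenever it is live. So up to negligible probability, it reaches level $0$ exactly if all $k$ coins call for a swap. This event has constant probability $2^{-k}$, and it is independent of $\sigma$ and the original run. Condition on the token reaching level $0$.

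No step changes $\sigma$, and by (b) the run on the final state has the original trace. In stage $k-1$, the token's initial link, which has no queried half-edge, became the level-$k$ edge of its route. Later stages keep the token's route number and the inner part of this route. So the level-$k$ edge of its route is still unqueried.

Finally, (c) with $M_{-1}=1$ says that the final state is $\approx$ to an ideal one. An ideal law, conditioned on the token having level $0$, is exactly the experiment of Lemma~\ref{lem:link}.
\end{proof}

\end{document}
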